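# THE EXACT ERROR TOLERANCE OF A MODIFIED CONJUGATE DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun proved that a modified conjugate descent method converges when the errors $w_k$ in its search directions are of order $1/k$ and the strong Wolfe parameters satisfy $\sigma<1/2$ and $\rho<\sigma/(\sqrt3+2\sigma)$, and asked for a larger error bound. We work in the same model, where only the direction is perturbed, with $0<\rho<\sigma<1$ and objectives that are bounded below and have a Lipschitz gradient. For arbitrary bounds $\|w_k\|\le a_k+b_k\|g_k\|$ we determine the worst value of $\liminf\|g_k\|$ exactly, over all dimensions. This gives a necessary and sufficient condition for convergence. For isotropic random errors in dimension $n\ge2$ we show that no bound on their size is needed when $\rho\le\sigma/(\sigma+1/\kappa_n)$, where $\kappa_n$ is an explicit constant. For $n\ge3$ this covers Sun's whole parameter range, and for $\sigma\le\sqrt2-1$ the threshold is exact.

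*Key words and phrases.* Conjugate descent method, strong Wolfe line search, global convergence, errors, random perturbations.

## 1. Introduction

We consider the problem
$$\min f(x),\qquad x\in R^n, \tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method for (1.1) sets
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},$$
where $g_k=g(x_k)$. The conjugate descent (CD) and Dai–Yuan (DY) parameters are
$$\beta_k^{\rm CD}=-\frac{\|g_k\|^2}{g_{k-1}^\top d_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^\top(g_k-g_{k-1})}.$$
We take $\alpha_k>0$ to satisfy the strong Wolfe conditions
$$f(x_k+\alpha_kd_k)\le f(x_k)+\rho\alpha_kg_k^\top d_k,\qquad |g(x_k+\alpha_kd_k)^\top d_k|\le-\sigma g_k^\top d_k. \tag{1.2}$$

Dai and Yuan [3] showed that the CD method can fail under (1.2). Tang and Shi [13] damped the parameter by the factor $\rho/\sigma$, with $\rho<\sigma/(1+\sigma)$. For $\rho\le\sigma/(1+\sigma)$ the damped parameter lies between $0$ and $\beta_k^{\rm DY}$, so convergence without errors also follows from [5]. A general condition on $\beta_k$ for error-free methods, in the form of a divergent series of products, is given in [6].

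Errors in descent methods were studied in [2, 10], and errors in DY methods in [7, 15]. Line searches with noisy function and gradient values, which lead to a neighbourhood of stationarity, are analysed in [1]. The work closest to ours is Sun [12]. There the direction built with $\beta_k=(\rho/\sigma)\beta_k^{\rm CD}$ is perturbed by an error $w_k$, while $\beta_k$ and the line search use the true $f$ and $g$. We call this the MCD method. Theorem 2.1 of [12] states that $\liminf\|g_k\|=0$ if the level set is bounded, the gradient is Lipschitz, and
$$\|w_k\|\le\gamma_k(q+p\|g_k\|), \tag{1.3}$$
with $\gamma_k=O(1/k)$, $\sigma<1/2$ and $\rho<\sigma/(\sqrt3+2\sigma)$. That paper ends by asking for a larger admissible bound on $w_k$.

We answer this question. Let $0<\rho<\sigma<1$, let $f$ be bounded below with a Lipschitz gradient, and put
$$\delta^*=1-\rho-\rho/\sigma .$$
Our results for the MCD method are the following.

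1. For any bounds $\|w_k\|\le a_k+b_k\|g_k\|$, Theorem 2.1 gives the exact supremum of $\liminf\|g_k\|$ over all dimensions, objectives and runs. For constant bounds with $b<\delta^*$ it equals $a/(\delta^*-b)$.
2. Corollary 2.1 lists all $\rho,\sigma,\{\gamma_k\}$ for which (1.3) guarantees convergence. If $\rho<\sigma/(1+\sigma)$, the condition is just $\gamma_k\to0$. In that case a bounded level set can replace Lipschitz continuity (Corollary 2.2).
3. If the errors have uniformly random directions, $n\ge2$ and $\rho\le\sigma/(\sigma+1/\kappa_n)$, then $\liminf\|g_k\|=0$ almost surely, however large the errors are. Below this threshold the expected number of iterations needed to reach $\|g_k\|<\epsilon$ has a bound of order $\epsilon^{-2}$ that does not depend on the size of the errors. For $\sigma\le\sqrt2-1$ the threshold is exact (Theorem 3.1 and Corollary 3.1).

Several of our tools are borrowed. The recursion for $\|d_k\|^2/(g_k^\top d_k)^2$ comes from [4], and our series criterion is an analogue for errors of the one in [6]. A related use of a convergent product to absorb lower-order terms appears in [8]. Forcing the directions to grow by overshooting the line minimum is the mechanism of [3]. In Section 3 we use a supermartingale argument in the style of [9] and a standard device for random affine recursions [14]. Line searches along purely random directions, with their factor $n$ in the complexity, are known from [11].

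Section 2 treats errors with prescribed bounds, and Section 3 treats random errors. Section 4 evaluates the thresholds for the parameters tested in [12], and Section 5 concludes.

## 2. Modified conjugate descent method with bounded errors

The proofs apply to a family of methods that contains MCD. Fix $0<\rho<\sigma<1$ and a continuous function $\theta:[-\sigma,\sigma]\to(0,\infty)$ with $l\,\theta(l)<1$ for all $l$.

**Algorithm 2.1.** Choose $x_1\in R^n$ and set $k=1$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* If $k=1$ or $g_{k-1}^\top d_{k-1}=0$, put $s_k=-g_k$. Otherwise put
$$l_k=\frac{g_k^\top d_{k-1}}{|g_{k-1}^\top d_{k-1}|},\qquad \beta_k=\frac{\theta(l_k)\|g_k\|^2}{|g_{k-1}^\top d_{k-1}|},\qquad s_k=-g_k+\beta_kd_{k-1}.$$

*Step 3.* Put $d_k=s_k-w_k$ if $g_k^\top(s_k-w_k)\le0$, and $d_k=w_k-s_k$ otherwise.

*Step 4.* If $g_k^\top d_k=0$, put $\alpha_k=0$ (a *null step*). Otherwise choose $\alpha_k>0$ satisfying (1.2). Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

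**Remark 2.1.** By (1.2), $|l_k|\le\sigma$. The choice $\theta\equiv\rho/\sigma$ gives Algorithm 2.1 of [12]; after a null step $g_k=g_{k-1}$, so the Polak–Ribière parameter used there vanishes. The choices $\theta\equiv1$ and $\theta(l)=1/(1+l)$ give the CD and DY parameters.

We use the following assumptions.

**(H0)** $f$ is bounded below.

**(H1)** The level set $\mathcal L=\{x: f(x)\le f(x_1)\}$ is bounded.

**(H2)** $g$ is $L$-Lipschitz on an open convex set containing $\mathcal L$.

**(A)** $\|w_k\|\le a_k+b_k\|g_k\|$ for given numbers $a_k,b_k\ge0$.

Assumption (H1) implies (H0), and under (H0) steps satisfying (1.2) exist. Write
$$G_k=\|g_k\|,\qquad t_k=|g_k^\top d_k|/\|d_k\|,$$
with $t_k=0$ at a null step. Define
$$m(\delta)=\min_{|l|\le\sigma}\Big(\frac{1-\delta}{\theta(l)}-l\Big),\qquad C=\max_{|l|\le\sigma}\Big(\frac1{\theta(l)}-l\Big)^2 .$$
The function $m$ is decreasing, $0<m(0)\le\sqrt C$, and $m(\delta)>0$ implies $\delta<1$. For the MCD method,
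$$m(\delta)=\frac\sigma\rho(1-\rho-\delta)=1+\frac\sigma\rho(\delta^*-\delta). \tag{2.1}$$

The first lemma is Zoutendijk's condition.

**Lemma 2.1.** *Under (H0) and (H2),*
$$\sum_kt_k^2\le Z:=\frac{L\,(f(x_1)-\inf f)}{\rho(1-\sigma)}.$$
*Under (H1) alone, $t_k\to0$ along every infinite run.*

*Proof.* By (1.2),
$$(1-\sigma)t_k\le\|g_{k+1}-g_k\|,\qquad \rho\,t_k\|x_{k+1}-x_k\|\le f(x_k)-f(x_{k+1}).$$
Under (H2) these give $\rho(1-\sigma)t_k^2\le L(f(x_k)-f(x_{k+1}))$, and we sum over $k$.

Under (H1), suppose that $t_k$ is bounded away from zero along a subsequence. The second inequality gives $\|x_{k+1}-x_k\|\to0$ along it. The first then contradicts the uniform continuity of $g$ on the compact set $\mathcal L$. □

**Lemma 2.2.** *If $k\ge2$ and step $k-1$ is not null, then, with $\theta_k=\theta(l_k)$,*
$$-g_k^\top s_k=(1-\theta_kl_k)G_k^2\ge m(0)\,\theta_kG_k^2,\qquad \|s_k\|^2\le\theta_k^2G_k^4\Big(\frac1{t_{k-1}^2}+\frac C{G_k^2}\Big).$$

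*Proof.* The first relation follows from Step 2. For the second, expand
$$\|s_k\|^2=(1-2\theta_kl_k)G_k^2+\theta_k^2G_k^4/t_{k-1}^2$$
and use $1-2\theta_kl_k\le(1-\theta_kl_k)^2\le C\theta_k^2$. □

**Lemma 2.3.** *Let $\delta_k=\|w_k\|/G_k$ and suppose that $m(\delta_k)>0$. Then step $k$ is not null. If $s_k=-g_k$, then $t_k\ge(1-\delta_k)G_k$. If $k\ge2$ and step $k-1$ is not null, then*
$$\frac{m(\delta_k)^2}{t_k^2}\le\frac1{t_{k-1}^2}+\frac C{G_k^2}. \tag{2.2}$$

*Proof.* In the first case $|g_k^\top s_k|-G_k\|w_k\|=(1-\delta_k)G_k^2$. In the second, this quantity equals $(1-\theta_kl_k-\delta_k)G_k^2\ge m(\delta_k)\theta_kG_k^2$. It is positive in both cases, so $g_k^\top d_k\ne0$.

Let $\Pi$ be the orthogonal projection onto the line spanned by $d_k$. Then $\|\Pi g_k\|=t_k$ and $(I-\Pi)s_k=(I-\Pi)w_k$. Hence
$$|g_k^\top s_k|=|(\Pi g_k)^\top s_k+g_k^\top(I-\Pi)w_k|\le t_k\|s_k\|+G_k\|w_k\|.$$
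This gives the bound in the first case. Combined with Lemma 2.2, it gives (2.2). □

The next two lemmas will show that (2.2) is sharp.

**Lemma 2.4.** *Let $x^\top d<0$, and let $\tau>0$ be the tangent of the angle between $d$ and $-x$. For $|l|\le\sigma$ put $\alpha=(1+l)|x^\top d|/\|d\|^2$ and $x^+=x+\alpha d$. Then:*

*(a) $(x^+)^\top d=l|x^\top d|$, $\ \alpha|x^\top d|=\dfrac{(1+l)\|x\|^2}{1+\tau^2}$, and $\ \tfrac12\|x\|^2-\tfrac12\|x^+\|^2=\tfrac{1-l}2\,\alpha|x^\top d|$.*

*(b) $\|x\|^2/(1+\tau^{-2})\le\|x^+\|^2<\|x\|^2$.*

*(c) The vector $y=\|x^+\|\,d/|x^\top d|$ has component $l$ along $x^+/\|x^+\|$, and its part orthogonal to $x^+$ has length $\tau$.*

*In particular, $\alpha$ satisfies (1.2) for $f=\frac12\|x\|^2$ whenever $l\le1-2\rho$.*

*Proof.* Put $t^2=(x^\top d)^2/\|d\|^2=\|x\|^2/(1+\tau^2)$. Expansion gives $\|x^+\|^2=\|x\|^2-(1-l^2)t^2$, and (a) and (b) follow. Also $\|y\|^2=\|x^+\|^2/t^2=\tau^2+l^2$, which together with (a) gives (c). □

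For $\epsilon>0$ and $K\ge1$ define
$$m_k(\epsilon)=\max\{0,\ m(b_k+a_k/\epsilon)\},\qquad S_K(\epsilon)=\sum_{k=K}^\infty\ \prod_{j=K}^km_j(\epsilon)^2 .$$

**Lemma 2.5.** *Let $0\le\epsilon'<\epsilon$, and suppose that $S_K(\epsilon)<\infty$ for every $K$. Then there are a function $f$ on $R^2$ or $R^3$, bounded below and with a globally Lipschitz gradient, and an infinite run satisfying (A), such that $\lim G_k>\epsilon'$. The function can be chosen with bounded level sets if $\rho\le(1-\sigma)/2$, or if*
$$\sum_{k=K}^\infty\ \prod_{j=K}^km_j(\epsilon)<\infty\quad\text{for every }K. \tag{2.3}$$

*Proof.* **Choice of the errors.** For $k\ge2$ we choose $l_k\in[-\sigma,\sigma]$ and $\delta_k\in[0,b_k+a_k/\epsilon]$ such that
$$\mu_k:=\frac{1-\delta_k}{\theta(l_k)}-l_k>0 .$$
Put $P_1=1$ and $P_k=\mu_2\cdots\mu_k$.

If $m_k(\epsilon)>0$, we arrange that $\mu_k=m_k(\epsilon)$. If $m_k(\epsilon)=0$, the continuous function $(1-\delta)/\theta(l)-l$ takes both a nonpositive value and the value $1/\theta(0)$ on the admissible rectangle. So $\mu_k$ can be any number in $(0,1/\theta(0)]$.

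If the second case occurs finitely often, any such choice gives $\sum P_k^2<\infty$, and also $\sum P_k<\infty$ under (2.3). If it occurs at infinitely many indices $2\le k_1<k_2<\cdots$, choose the $\mu_{k_i}$ successively so small that $\sum_{k_i\le k<k_{i+1}}P_k\le2^{-i}$. Then both series converge.

**A planar sequence.** Take $u_1,v_1\in R^2$ with $\|u_1\|=\epsilon$ and $u_1^\top v_1<0$, such that the angle between $v_1$ and $-u_1$ has tangent $\tau_1>0$. Define $u_{k+1}=u_k+\alpha_kv_k$ by Lemma 2.4 with $l=l_{k+1}$. For $k\ge2$ put
$$v_k=-(1-\delta_k)u_k+\beta_kv_{k-1},\qquad \beta_k=\frac{\theta(l_k)\|u_k\|^2}{|u_{k-1}^\top v_{k-1}|}.$$
Let $\tau_k$ be the tangent of the angle between $v_k$ and $-u_k$. By Lemma 2.4(c) and induction,
$$u_k^\top v_k=-\theta(l_k)\mu_k\|u_k\|^2<0,\qquad \tau_k=\tau_{k-1}/\mu_k=\tau_1/P_k . \tag{2.4}$$
By Lemma 2.4(b), $\|u_k\|$ decreases strictly and
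$$\lim\|u_k\|^2\ge\epsilon^2\exp\Big(-\tau_1^{-2}\sum_kP_k^2\Big).$$
Fix $\tau_1$ so large that $\lim\|u_k\|>\epsilon'$. The $u_k$ and $\tau_k$ do not depend on the length of $v_1$, which we fix below.

**The objective.** If $\rho\le(1-\sigma)/2$, put $x_k=u_k$, $d_k=v_k$ and $F(x)=\frac12\|x\|^2$. By Lemma 2.4, every step satisfies (1.2) for $F$.

If $\rho>(1-\sigma)/2$, we add a third coordinate. Put
$$\eta_k=\tau_k|u_k^\top v_k|,\qquad z_1=0,\qquad z_{k+1}=z_k+\alpha_k\eta_k,\qquad x_k=(u_k,z_k),\qquad d_k=(v_k,\eta_k).$$
By (2.4), $\eta_k=\beta_k\eta_{k-1}$. Define
$$D_k=\alpha_k|u_k^\top v_k|=\frac{(1+l_{k+1})\|u_k\|^2}{1+\tau_k^2},\qquad \Delta_k=z_{k+1}-z_k=\tau_kD_k .$$
Since $\tau_k\to\infty$ and $\|u_k\|$ is bounded away from zero, the ratios $D_k/\Delta_k^2=1/(\tau_k^2D_k)$ are bounded. Moreover $\sum D_k<\infty$ and $\Delta_k\le2\epsilon^2P_k/\tau_1$.

Put $h(z)=z^2$ for $z\le0$, and
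$$h(z_k+y\Delta_k)=h(z_k)-D_k(3y^2-2y^3),\qquad 0\le y\le1 .$$
If $z_\infty=\lim z_k$ is finite, put $h(z)=(z-z_\infty)^2-\sum D_k$ for $z\ge z_\infty$. We have $h'(z_k)=0$, and $|h''|\le6D_k/\Delta_k^2$ on $(z_k,z_{k+1})$. Hence $h$ has a Lipschitz derivative and is bounded below. If $\sum P_k<\infty$, then $z_\infty<\infty$ and $h$ is coercive.

Let $F(u,z)=\frac12\|u\|^2+h(z)$. Then $\nabla F(x_k)=(u_k,0)$ and
$$F(x_k)-F(x_{k+1})\ge D_k=\alpha_k|\nabla F(x_k)^\top d_k|.$$
With Lemma 2.4(a), this shows that every step satisfies (1.2) for $F$.

**The first step.** In either case $d_1$ is proportional to the length of $v_1$. Choose this length so that $\|d_1\|^2=|u_1^\top v_1|$. Let $\psi$ be a smooth function equal to $1$ near $x_1$, with compact support in the open ball of radius $\|u_1\|-\|u_2\|$ about $x_1$. This ball contains no other iterate. Put
$$f(x)=F(x)-\psi(x)\,(d_1+\nabla F(x_1))^\top(x-x_1).$$
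Then $f(x_k)=F(x_k)$ for all $k$, and $g_k=\nabla F(x_k)$ for $k\ge2$. Also $g_1=-d_1$ and $g_1^\top d_1=u_1^\top v_1$.

Thus $\{x_k\}$ is a run of Algorithm 2.1 on $f$, with $w_1=0$ and $w_k=-\delta_kg_k$ for $k\ge2$. Finally, $G_k=\|u_k\|\le\epsilon$ for $k\ge2$, so $\|w_k\|\le(b_k+a_k/\epsilon)G_k\le a_k+b_kG_k$. □

We can now state the main result of this section. Define
$$\epsilon^*=\inf\{\epsilon>0:\ S_K(\epsilon)=\infty\text{ for some }K\},\qquad \inf\emptyset=\infty .$$

**Theorem 2.1.** *Let $a_k,b_k\ge0$ be arbitrary.*

*(i) Under (H0), (H2) and (A), every infinite run of Algorithm 2.1 satisfies*
$$\liminf_{k\to\infty}\|g_k\|\le\epsilon^*.$$

*(ii) For every $\epsilon'\in[0,\epsilon^*)$ there are a function on $R^2$ or $R^3$ satisfying (H0) and (H2), and a run satisfying (A), with $\lim\|g_k\|>\epsilon'$. If $\rho\le(1-\sigma)/2$, the function can be taken on $R^2$ and to satisfy (H1).*

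*Proof.* (i) Let $S_K(\epsilon)=\infty$. Then $m_k(\epsilon)>0$ for all $k\ge K$, and the series still diverges if $K$ is increased. Suppose that $\liminf G_k>\epsilon$. After increasing $K$, we have $G_k\ge\epsilon$ for $k\ge K$. Hence
$$m(\|w_k\|/G_k)\ge m_k(\epsilon)>0,\qquad k\ge K.$$
By Lemma 2.3, $t_k>0$ for $k\ge K$, and for $k>K$,
$$t_k^2\ge\frac{m_k(\epsilon)^2\,t_{k-1}^2}{1+Ct_{k-1}^2/\epsilon^2}\ge m_k(\epsilon)^2\,t_{k-1}^2\,e^{-Ct_{k-1}^2/\epsilon^2}.$$
Iterating and using Lemma 2.1, we obtain
$$t_k^2\ge t_K^2\,e^{-CZ/\epsilon^2}\prod_{j=K+1}^km_j(\epsilon)^2 .$$
So $\sum t_k^2=\infty$, contrary to Lemma 2.1. Therefore $\liminf G_k\le\epsilon$, and we take the infimum over $\epsilon$.

(ii) Apply Lemma 2.5 with any $\epsilon\in(\epsilon',\epsilon^*)$. □

The first corollary gives the exact range of validity of the conclusion of [12, Theorem 2.1].

**Corollary 2.1.** *Consider the MCD method with errors satisfying (1.3), where $q>0$, $p\ge0$ and $\gamma_k\ge0$. Every infinite run, on every function satisfying (H1) and (H2) in any dimension, has $\liminf\|g_k\|=0$ if and only if one of the following holds:*

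*(a) $\rho<\sigma/(1+\sigma)$ and $\gamma_k\to0$;*

*(b) $\rho=\sigma/(1+\sigma)$, $\gamma_k\to0$, and $\sum_ke^{-\lambda(\gamma_1+\cdots+\gamma_k)}=\infty$ for every $\lambda>0$.*

*For sufficiency, (H1) may be replaced by (H0).*

*Proof.* Put $\lambda(\epsilon)=(\sigma/\rho)(p+q/\epsilon)$. By (2.1),
$$m_k(\epsilon)=\max\{0,\ 1+(\sigma/\rho)\delta^*-\lambda(\epsilon)\gamma_k\}.$$
Note that $\delta^*$ has the sign of $\sigma/(1+\sigma)-\rho$.

Fix $\epsilon>0$. For large $k$, we have $m_k(\epsilon)\ge1$ in case (a), and $m_k(\epsilon)\ge e^{-2\lambda(\epsilon)\gamma_k}$ in case (b). So $S_K(\epsilon)=\infty$ for large $K$. Hence $\epsilon^*=0$, and Theorem 2.1(i) applies.

If neither (a) nor (b) holds, one of three situations occurs.

- $\delta^*<0$. Then $m_k(\epsilon)\le m(0)<1$ for every $\epsilon$.
- $\gamma_k\not\to0$. Then, for small $\epsilon$, $m_k(\epsilon)=0$ infinitely often.
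- $\delta^*=0$ and the series in (b) converges for some $\lambda$. Then $m_k(\epsilon)\le e^{-\lambda\gamma_k}$ for small $\epsilon$.

In each situation (2.3) holds for some $\epsilon$, and hence so does $S_K(\epsilon)<\infty$ for every $K$. Lemma 2.5 gives a nonconvergent run on a function satisfying (H1) and (H2). □

**Corollary 2.2.** *Consider the MCD method under (A), and let $a\ge0$ and $0\le b<\delta^*$.*

*(i) Suppose that $\limsup a_k\le a$, $\limsup b_k\le b$ and (H1) holds; (H2) is not needed. Then every infinite run satisfies*
$$\liminf\|g_k\|\le\frac a{\delta^*-b}.$$
*For $a_k\equiv a$ and $b_k\equiv b$ this bound cannot be lowered, even under (H1) and (H2).*

*(ii) Suppose that $a_k\equiv a$, $b_k\equiv b$, and (H0) and (H2) hold. Let $\epsilon>a/(\delta^*-b)$, and put*
$$\delta=b+a/\epsilon,\qquad M=\max\{(1-\delta)^{-2},\ C/(m(\delta)^2-1)\}.$$
*Then $\|g_k\|<\epsilon$ for some $k\le1+MZ/\epsilon^2$.*

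*Proof.* (i) Let $\epsilon>a/(\delta^*-b)$, and suppose that $G_k\ge\epsilon$ for all large $k$. By (2.1) there is $\bar m>1$ such that $m(\|w_k\|/G_k)\ge\bar m$ for all large $k$. Lemma 2.3 then gives, for all large $k$,
$$t_k^{-2}\le\bar m^{-2}(t_{k-1}^{-2}+C/\epsilon^2)<\infty.$$
So $t_k^{-2}$ is eventually bounded, contrary to Lemma 2.1.

For constant bounds and $0<\epsilon<a/(\delta^*-b)$, the number $m_k(\epsilon)$ is a constant smaller than $1$. Thus (2.3) holds, and Lemma 2.5 gives sharpness.

(ii) Here $m(\delta)>1$. If $G_1,\dots,G_N\ge\epsilon$, then Lemma 2.3 and induction give $t_k^{-2}\le M/\epsilon^2$ for $k\le N$. Hence $N\epsilon^2/M\le Z$. □

**Remark 2.2.** For purely relative errors $\|w_k\|\le b\|g_k\|$, Theorem 2.1 shows that convergence of the MCD method is guaranteed exactly when $b\le\delta^*$.

**Remark 2.3.** At $\rho=\sigma/(1+\sigma)$ the MCD method has $m(\delta)=1-(1+\sigma)\delta$. Take $\gamma_k=c/k$ in (1.3), with $c,q>0$. The products in $S_K(\epsilon)$ are then of exact order $k^{-2c(1+\sigma)(p+q/\epsilon)}$ for large $K$. So
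$$\epsilon^*=\frac{2c(1+\sigma)q}{1-2c(1+\sigma)p}$$
if the denominator is positive, and $\epsilon^*=\infty$ otherwise. The endpoint is therefore admissible without errors, but not with errors of order $1/k$.

The DY choice of $\theta$ has the same function $m$, and hence the same $\epsilon^*$. This concerns Algorithm 2.1, in which the perturbed direction is fed back into the recursion. We have not checked whether the schemes of [7, 15] have this form, and we make no claim about them.

## 3. Modified conjugate descent method with random errors

The errors in Lemma 2.5 always oppose the descent. We now suppose instead that their directions are random, and we leave their sizes unrestricted. Let $n\ge2$ and let $x_1$ be fixed.

**(R)** $w_k=r_k\xi_k$, where $r_k\ge0$. There is a filtration $\{\mathcal F_k\}$ such that $x_k$, $r_k$ and all quantities of earlier iterations are $\mathcal F_k$-measurable, while $\xi_k$ is uniform on the unit sphere and independent of $\mathcal F_k$.

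The sizes $r_k$ may depend on the past, may tend to infinity, and need not have any moments. Gaussian errors with covariance any multiple of the identity are included.

Let $U$ be the first coordinate of a uniform unit vector in $R^n$, and define
$$\kappa_n=\inf_{r>0}\ \exp E\log|1+rU| .$$

**Lemma 3.1.** *We have $\kappa_2=\frac12$, and $\kappa_3\le\kappa_n<1$ for $n\ge3$. Here $\kappa_3=\sqrt{r_0^2-1}=0.6627\ldots$, where $r_0>1$ solves $r_0=\coth r_0$. Moreover, for $A>0$ and $r\ge0$,*
$$E\log(A+rU)^2\ge\log\max\{\kappa_n^2A^2,\ r^2/(4n)\}. \tag{3.1}$$

*Proof.* We use the classical integral
$$\frac1{2\pi}\int_0^{2\pi}\log|A+r\cos\phi|\,d\phi=\begin{cases}\log\frac{A+\sqrt{A^2-r^2}}2,&0\le r\le A,\\[2pt] \log\frac r2,&r\ge A.\end{cases}$$
For $n=2$ it gives $\kappa_2=\frac12$.

In general $U=R\cos\phi$, where $R\in(0,1]$ is independent of the uniform angle $\phi$. Conditioning on $R$ shows that $E\log|1+U|<0$, so $\kappa_n<1$. It also shows that, for $r>0$,
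$$E\log|A+rU|\ge E\log(rR/2)=\log r+E\log|U| .$$
The variable $U^2$ has the beta distribution with parameters $\frac12$ and $\frac{n-1}2$. With $\Psi$ the digamma function and $\gamma_E$ Euler's constant,
$$E\log U^2=\Psi(\tfrac12)-\Psi(\tfrac n2)\ge-\gamma_E-2\log2-\log\tfrac n2\ge-\log(4n).$$
Together with the definition of $\kappa_n$, this proves (3.1).

For $n=3$, $U$ is uniform on $[-1,1]$, so
$$\Phi(r):=E\log|1+rU|=\frac{(r+1)\log(r+1)+(r-1)\log|r-1|}{2r}-1 .$$
For $r\ne1$,
$$2r^2\Phi'(r)=2r-\log\frac{r+1}{|r-1|}.$$
This is negative for $r<r_0$ and positive for $r>r_0$. The minimum of $\Phi$ is therefore $\Phi(r_0)=\frac12\log(r_0^2-1)$.

For $n>3$, projection onto the first three coordinates writes $U$ as the product of a uniform variable on $[-1,1]$ and an independent positive factor. Conditioning on that factor gives $\kappa_n\ge\kappa_3$. □

The next lemma replaces Lemma 2.3. Its right-hand side does not contain $r$.

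**Lemma 3.2.** *Let $g^\top s\ne0$ and $r\ge0$, and let $\xi$ be uniform on the unit sphere. Then $t=|g^\top(s-r\xi)|/\|s-r\xi\|$ is almost surely positive, and*
$$E\log t^{-2}\le\log\Big(\frac{\|s\|^2}{\kappa_n^2(g^\top s)^2}+\frac{4n}{\|g\|^2}\Big).$$

*Proof.* By (3.1) and the symmetry of $U$,
$$E\log\big(g^\top(s-r\xi)\big)^2\ge\log B,\qquad B=\max\{\kappa_n^2(g^\top s)^2,\ r^2\|g\|^2/(4n)\}.$$
In particular $t>0$ almost surely. Jensen's inequality gives $E\log\|s-r\xi\|^2\le\log(\|s\|^2+r^2)$. Hence
$$E\log t^{-2}\le\log\big(\|s\|^2/B+r^2/B\big).$$
Bound the first fraction using the first entry of $B$, and the second fraction using the second entry. □

**Theorem 3.1.** *Let $n\ge2$ and $\nu=\kappa_n\,m(0)$.*

*(i) Assume (H0), (H2), (R) and $\nu\ge1$. Then, almost surely, Algorithm 2.1 either stops at a stationary point or satisfies $\liminf\|g_k\|=0$.*

*(ii) If in addition $\nu>1$, the first index $T_\epsilon$ with $\|g_k\|<\epsilon$ satisfies*
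$$E\,T_\epsilon\le2+\frac{2(n+1)(1+C)Z}{\epsilon^2\log\nu}.$$

*(iii) Suppose instead that some $l\in[-\sigma,\sigma]$ satisfies $l\le1-2\rho$ and $\kappa_n(1/\theta(l)-l)<1$. Then for $f=\frac12\|x\|^2$ on $R^n$ and any $x_1\ne0$, there are errors satisfying (R) and steps satisfying (1.2) such that $\lim\|g_k\|>0$ with positive probability.*

*Proof.* (i) We may assume that $g_1\ne0$. By Lemmas 2.2 and 3.2 and induction, there is almost surely no null step. By Lemma 2.1, $Y_k=\log(Z/t_k^2)$ is nonnegative, and $Y_k\to\infty$ along every infinite run.

For $k\ge2$, Lemmas 2.2 and 3.2 give
$$E[\log t_k^{-2}\mid\mathcal F_k]\le\log\Big(\frac1{\nu^2}\Big(\frac1{t_{k-1}^2}+\frac C{G_k^2}\Big)+\frac{4n}{G_k^2}\Big).$$
Put $C_n=(4n+1)C$. Since $\nu^2\le C$ and $\log(1+y)\le y$, we obtain
$$E[Y_k\mid\mathcal F_k]\le Y_{k-1}-2\log\nu+C_nt_{k-1}^2/G_k^2 . \tag{3.2}$$

Fix $K\ge2$ and $\epsilon>0$, and work on the event that $x_K$ is generated. Let $T=\inf\{k\ge K:G_k<\epsilon\}$, so that $\{T>k\}\in\mathcal F_k$. For $k\ge K-1$ put $k'=\min\{k,T-1\}$ and
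$$W_k=Y_{k'}+2(k'-K+1)\log\nu+\frac{C_n}{\epsilon^2}\Big(Z-\sum_{j=K}^{k'}t_{j-1}^2\Big).$$
All three terms are nonnegative, and $W_k$ is $\mathcal F_{k+1}$-measurable. By (3.2), $E[W_k\mid\mathcal F_k]\le W_{k-1}$ for $k\ge K$.

The initial value $W_{K-1}$ is finite. Applying the convergence theorem for nonnegative supermartingales on each of the events $\{W_{K-1}\le N\}$, we see that $W_k$ has a finite limit almost surely. But on $\{T=\infty\}$ we have $W_k\ge Y_k\to\infty$. Hence $T<\infty$ almost surely. Letting $K$ run over the integers and $\epsilon$ over the positive rationals proves (i).

(ii) We may assume that $G_1\ge\epsilon$. Take $K=2$, so that $T=T_\epsilon$. Lemma 3.2 with $s=-g_1$, together with $\kappa_n\ge\frac12$, gives
$$EY_1\le\log\frac{(4n+4)Z}{G_1^2}\le\frac{(4n+4)Z}{\epsilon^2}.$$
By the supermartingale inequality and monotone convergence,
$$2\log\nu\cdot E(T-2)\le EW_1\le\frac{(4n+4)(1+C)Z}{\epsilon^2}.$$

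(iii) Put $\mu=1/\theta(l)-l>0$, and choose $r>0$ with $E\log(\mu|1+rU|)<0$. Let
$$r_1=2G_1,\qquad r_k=r\mu\,\theta(l)G_k\quad(k\ge2).$$
At every iteration use the step of Lemma 2.4 with this $l$; it satisfies (1.2). Let $\tau_k$ be the tangent of the angle between $d_k$ and $-g_k$. Since $r_k>0$ and $n\ge2$, almost surely $0<\tau_k<\infty$ for all $k$, and the run is infinite.

The variables $U_k=g_k^\top\xi_k/G_k$, $k\ge2$, are independent copies of $U$, and they are independent of $\tau_1$. By Lemma 2.2,
$$|g_k^\top d_k|=\theta(l)\,\mu\,|1+rU_k|\,G_k^2 .$$
By Lemma 2.4(c), the part of $d_k$ orthogonal to $g_k$ has length at least $\theta(l)G_k(\tau_{k-1}-r\mu)$. Therefore
$$M_k\tau_k\ge\tau_{k-1}-r\mu,\qquad M_k=\mu|1+rU_k| .$$
Put $P_1=1$, $P_k=M_2\cdots M_k$ and $V=\sum_kP_k$. Multiplying by $P_{k-1}$ and summing gives
$$P_k\tau_k\ge\tau_1-r\mu V .$$

By the strong law of large numbers, $P_k$ decays geometrically, so $V<\infty$ almost surely. The variable $\tau_1$ is independent of $V$. It exceeds any given number with positive probability, because it tends to infinity as $g_1^\top\xi_1/G_1\to-\frac12$.

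So with positive probability $\tau_1\ge1+r\mu V$. On this event $\sum\tau_k^{-2}\le\sum P_k^2<\infty$, and Lemma 2.4(b) gives $\lim G_k>0$. □

**Corollary 3.1.** *Consider the MCD method in dimension $n\ge2$, and put*
$$\rho_n=\frac{\sigma}{\sigma+1/\kappa_n}.$$

*(i) If $\rho\le\rho_n$, the conclusion of Theorem 3.1(i) holds for all $f$ satisfying (H0) and (H2) and all errors satisfying (R). If $\rho<\rho_n$, the bound of Theorem 3.1(ii) holds as well. For $n\ge3$ this includes every $\rho<\sigma/(\sqrt3+2\sigma)$.*

*(ii) If $\sigma\le\sqrt2-1$ and $\rho_n<\rho<\sigma$, then almost sure convergence fails on $f=\frac12\|x\|^2$ for some errors satisfying (R) and some steps satisfying (1.2).*

*Proof.* (i) By (2.1), $\nu=\kappa_n\sigma(1-\rho)/\rho$. So $\nu\ge1$ is equivalent to $\rho\le\rho_n$, and $\nu>1$ to $\rho<\rho_n$. For $n\ge3$ we have $1/\kappa_n\le1/\kappa_3<1.51<\sqrt3$.

(ii) If $\rho\le(1-\sigma)/2$, apply Theorem 3.1(iii) with $l=\sigma$. Otherwise take $l=1-2\rho\in(0,\sigma)$. Since $(1-\sigma)/2<\rho<\frac12$ and $\sigma\le\sqrt2-1$,
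$$2\rho(1-\rho)\ge(1-\sigma^2)/2\ge\sigma .$$
Hence $1/\theta(l)-l=\sigma/\rho+2\rho-1\le1<1/\kappa_n$, and Theorem 3.1(iii) applies again. □

## 4. Numerical values of the thresholds

Table 1 evaluates our formulas for the four parameter pairs tested in [12]. The entries are rounded values of closed expressions, not results of experiments.

**Table 1.** Thresholds for the MCD method

| $\sigma$ | $\rho$ used in [12] | bound on $\rho$ in [12] | $\sigma/(1+\sigma)$ | $\rho_3$ | $\delta^*$ |
|---|---|---|---|---|---|
| 0.1 | 0.05 | 0.052 | 0.091 | 0.062 | 0.450 |
| 0.2 | 0.09 | 0.094 | 0.167 | 0.117 | 0.460 |
| 0.3 | 0.10 | 0.129 | 0.231 | 0.166 | 0.567 |
| 0.4 | 0.15 | 0.158 | 0.286 | 0.210 | 0.475 |

Under (H0) and (H2), all four pairs tolerate a permanent relative error of 45% in any direction. For $n\ge3$ they also tolerate isotropic random errors of any size.

## 5. Conclusion

For prescribed error bounds, the worst limiting accuracy of the modified conjugate descent method is the number $\epsilon^*$ of Theorem 2.1. This settles the question raised in [12]. For isotropic random errors and $\rho\le\rho_n$, the size of the errors plays no role in convergence.

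As in [12], the results concern $\liminf\|g_k\|$, and the parameter $\beta_k$, the sign test and the line search use exact values of $f$ and $g$. Errors in those quantities are not covered. We have also not determined the exact random-error threshold for every $\sigma>\sqrt2-1$.

## References

[1] A. S. Berahas, L. Cao and K. Scheinberg, Global convergence rate analysis of a generic line search algorithm with noise, arXiv:1910.04055.

[2] D. P. Bertsekas and J. N. Tsitsiklis, Gradient convergence in gradient methods with errors, *SIAM J. Optim.* **10** (2000), 627–642.

[3] Y. H. Dai and Y. Yuan, Convergence properties of the conjugate descent method, *Adv. Math. (China)* **25** (1996), 552–562.

[4] Y. H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.* **10** (1999), 177–182.

[5] Y. H. Dai and Y. Yuan, An efficient hybrid conjugate gradient method for unconstrained optimization, *Ann. Oper. Res.* **103** (2001), 33–47.

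[6] Y. H. Dai and Y. Yuan, A note on the nonlinear conjugate gradient method, *J. Comput. Math.* **20** (2002), 575–582.

[7] M. X. Li and C. Y. Wang, Dai-Yuan conjugate gradient method with linesearch in the presence of errors, *Chinese J. Engin. Math.* **23** (2006), 891–900.

[8] L. R. Lucambio Pérez and L. F. Prudente, On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617.

[9] H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*, Academic Press, 1971, 233–257.

[10] M. V. Solodov and B. F. Svaiter, Descent methods with linesearch in the presence of perturbations, *J. Comput. Appl. Math.* **80** (1997), 265–275.

[11] S. U. Stich, C. L. Müller and B. Gärtner, Optimization of convex functions with random pursuit, *SIAM J. Optim.* **23** (2013), 1284–1309.

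[12] M. Sun, Convergence of a modified conjugate descent method in the presence of errors, *Acta Math. Vietnam.* **35** (2010), 371–378.

[13] J. Y. Tang and Z. J. Shi, A class of global convergent memory gradient methods and its linear convergence rate, *Adv. Math. (China)* **36** (2007), 67–75.

[14] W. Vervaat, On a stochastic difference equation and a representation of non-negative infinitely divisible random variables, *Adv. Appl. Probab.* **11** (1979), 750–783.

[15] C. Y. Wang and M. X. Li, Global convergence of the Dai-Yuan conjugate gradient method with perturbations, *J. Syst. Sci. Complex.* **20** (2007), doi:10.1007/s11424-007-9037-y.
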